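# A sharp √log(1/ε) iteration bound for the Mizuno-Todd-Ye arc-search method on symmetric optimization problems with a unique strictly complementary solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Zhang proved an $\mathcal O(r\log\varepsilon^{-1})$ iteration bound for a predictor-corrector infeasible-interior-point method that searches along ellipses. We determine how far the factor $\log\varepsilon^{-1}$ can be reduced on a fixed problem with a unique, strictly complementary solution. For every symmetric cone and every neighborhood radius $\gamma\le1/4$, the unmodified algorithm stops within $\sqrt{\log\varepsilon^{-1}/\log(4/(15\gamma))}+C$ iterations. Here $C$ depends on the problem, the starting point and $\gamma$, but not on $\varepsilon$. For every such $\gamma$, we construct a problem with three $2\times2$ semidefinite blocks on which the algorithm, from its prescribed starting point, takes $\sqrt{\log\varepsilon^{-1}/\log\kappa^{-1}}+\mathcal O(1)$ iterations, with an explicit $\kappa\asymp\gamma^2$. On the same problem, replacing the ellipse by its tangent or by the Taylor parabola reduces the count to $\mathcal O(\log\log\varepsilon^{-1})$.

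**MSC:** 90C22; 90C25; 90C51

**Keywords:** symmetric optimization; arc-search; Mizuno-Todd-Ye predictor-corrector; superlinear convergence; lower bound

## 1 Introduction

This paper determines the high-accuracy complexity of the Mizuno-Todd-Ye predictor-corrector (MTY-PC) method that Yang and Zhang [1] proposed for symmetric optimization (SO). Their interior-point method (IPM) combines the elliptic arc-search of Y. Yang [2] with Nesterov-Todd (NT) scaling. It uses a fixed neighborhood and one corrector per iteration. It reduces the gap and the residuals by a factor $\varepsilon$ in $\mathcal O(r\log\varepsilon^{-1})$ iterations, where $r$ is the rank of the Euclidean Jordan algebra (EJA).

For linear optimization, the original MTY-PC algorithm [3] converges quadratically [4]. Semidefinite optimization (SDO) is harder. Kojima, Shida and Shindoh [5] exhibited an obstacle to superlinear convergence and overcame it by repeating the corrector. Luo, Sturm and Zhang [6] shrink the neighborhood, as does the dual method of Nesterov and Tunçel [7]. Potra and Sheng [8] gave sufficient conditions on the iterates. Fast convergence is also known for the Alizadeh-Haeberly-Overton direction [9] and for a recent method using higher derivatives [10]. For the unmodified algorithm with the NT direction, Sim [11] treats feasibility problems with suitable starting points and reviews what is known. For elliptic arcs with NT scaling, the recent methods of Yamashita and Yang [12] again have bounds proportional to $\log\varepsilon^{-1}$.

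We assume that the problem has a unique, strictly complementary solution, which is the generic situation in SDO [13]. We prove three results.

1. The algorithm of [1] converges superlinearly without modification, and needs $\mathcal O(\sqrt{\log\varepsilon^{-1}})$ iterations (Theorem 4.4). The leading coefficient depends only on $\gamma$. The additive constant depends on the problem, so this bound does not replace the uniform bound of [1].
2. The leading term is sharp in both $\varepsilon$ and $\gamma$, up to an absolute factor (Theorem 5.5). In our example the convergence is superlinear, but of no order greater than one.
3. In that example the ellipse is the cause. A straight or parabolic predictor, with the same step test and corrector, needs exponentially fewer iterations (Theorem 5.6).

We are not aware of an earlier result of these kinds for this algorithm.

The mechanism is as follows. At the end of the ellipse, the second derivative has coefficient $1$, twice its Taylor coefficient. Under NT scaling this cancels the off-diagonal centrality error to first order. From a point with centrality error $\delta$, the predictor can therefore multiply the gap by about $\delta^2$. So long a step may leave the diagonal blocks a constant distance from the center, and one corrector then reduces $\delta$ only by a constant factor.

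Section 2 collects the algebraic tools, and Section 3 states the algorithm. Section 4 proves the upper bound, Section 5 analyzes the example, and Section 6 concludes.

## 2 Euclidean Jordan algebra

Our general reference is [14]. Let $\mathcal J$ be an EJA with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and Frobenius norm $\|\cdot\|$. Put $L_xs=x\circ s$ and $Q_x=2L_x^2-L_{x^2}$. We have $\|x\circ s\|\le\|x\|\|s\|$.

An idempotent $u$, possibly $0$, gives the orthogonal Peirce decomposition $\mathcal J=\mathcal J_1\oplus\mathcal J_{1/2}\oplus\mathcal J_0$ into eigenspaces of $L_u$. We write $x=x_1+x_{1/2}+x_0$. The spaces $\mathcal J_1$ and $\mathcal J_0$ are subalgebras, and
$$\mathcal J_1\circ\mathcal J_0=0,\qquad(\mathcal J_1+\mathcal J_0)\circ\mathcal J_{1/2}\subset\mathcal J_{1/2},\qquad\mathcal J_{1/2}\circ\mathcal J_{1/2}\subset\mathcal J_1+\mathcal J_0 .$$
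For $a$ in $\mathcal J_1$ or $\mathcal J_0$, let $R_a$ be the restriction of $2L_a$ to $\mathcal J_{1/2}$. Its eigenvalues are among those of $a$ in that subalgebra, and $R_{a^{-1}}=R_a^{-1}$. The operators $R_a$ and $R_b$ commute when $a\in\mathcal J_1$ and $b\in\mathcal J_0$.

Define $\Gamma(x,s)=\langle x^2,s^2\rangle-\|x\circ s\|^2=\langle(L_{x^2}-L_x^2)s,s\rangle$. If $x$ has eigenvalues $\lambda_i$, and $s$ has Peirce components $s_{ij}$ in a Jordan frame of $x$, then
$$\Gamma(x,s)=\tfrac14\sum_{i<j}(\lambda_i-\lambda_j)^2\|s_{ij}\|^2,\qquad\Gamma(x,u)=\Gamma(u,x)=\tfrac14\|x_{1/2}\|^2.\tag{1}$$
For $x\in\mathcal K$ and real $t$, expanding $\|Q_{x^{1/2}}s\|^2=\langle Q_xs,s\rangle$ gives the following form of [15, Lemma 30]:
$$\|x\circ s-te\|^2=\|Q_{x^{1/2}}s-te\|^2+\Gamma(x,s).\tag{2}$$

**Lemma 2.1** *If $\lambda_{\min}(v)\ge1/\sqrt2$, then $\|(v^{-1}-v)_{1/2}\|\le3\|v_{1/2}\|$.*

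*Proof* The function $\lambda^{-1}-\lambda$ is $3$-Lipschitz on $[1/\sqrt2,\infty)$. By (1), $\Gamma(v^{-1}-v,u)\le9\Gamma(v,u)$. □

**Lemma 2.2** *Let $Z(x,s)=R_{s_0}x_{1/2}+R_{x_1}s_{1/2}$. If $x\in\mathcal K$, then $\|Z(x,s)\|\le2\|x\circ s-te\|$ for every real $t$.*

*Proof* The operator $D=[L_x,L_s]$ is a skew-adjoint derivation. The Peirce rules give
$$2Du=(s_1-s_0)\circ x_{1/2}+(x_0-x_1)\circ s_{1/2},$$
so $Z=(x\circ s-te)_{1/2}-2Du$. By (2), it suffices to prove $4\|Du\|^2\le\Gamma(x,s)$.

Both sides are additive over simple ideals. We may therefore assume that $\mathcal J$ is simple, of rank $r\ge2$ and Peirce constant $d$. Summing the squared eigenvalues of $L_a$ gives
$$\operatorname{Tr}L_a^2=\tau\|a\|^2+\tfrac d4(\operatorname{tr}a)^2,\qquad\tau=1+\tfrac d4(r-2)>0 .$$
Since $\operatorname{tr}(Da)=0$, polarization yields
$$\operatorname{Tr}(D[L_a,L_b])=\operatorname{Tr}([D,L_a]L_b)=\operatorname{Tr}(L_{Da}L_b)=\tau\langle Da,b\rangle .$$
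Taking $(a,b)=(x,s)$ shows that, for any pair $x,s$, the squared Hilbert-Schmidt norm of $[L_x,L_s]$ is $\tau\Gamma(x,s)$. The Cauchy-Schwarz inequality now gives
$$\langle Du,b\rangle^2\le\Gamma(x,s)\Gamma(u,b)\le\tfrac14\Gamma(x,s)\|b\|^2$$
for all $b$, as required. □

The faces of $\mathcal K$ are the sets $\mathcal K\cap\mathcal J_0(u)$, with conjugate faces $\mathcal K\cap\mathcal J_1(u)$ [16]. Hence each automorphism $G$ of $\mathcal K$ determines an idempotent $u^G$ such that
$$G\mathcal J_0(u)=\mathcal J_0(u^G),\qquad G^{-*}\mathcal J_1(u)=\mathcal J_1(u^G),$$
where $G^{-*}$ is the inverse adjoint.

**Lemma 2.3** *For $x,s\in\operatorname{int}\mathcal K$, let $\Omega_u(x,s)=\|(R_{x_1}R_{s_0})^{-1/2}Z(x,s)\|$. Then*
$$\Omega_{u^G}(Gx,G^{-*}s)=\Omega_u(x,s),\qquad\Omega_u(v,v)\ge2\|v_{1/2}\| .$$

*Proof* We use the Schur complement criterion [17]: if $x_1$ is positive definite in $\mathcal J_1$, then $x\in\mathcal K$ if and only if $x_0-Q_{x_{1/2}}x_1^{-1}\in\mathcal K$. Thus the least elements, in the cone order, of $\mathcal K\cap(x+\mathcal J_0)$ and $\mathcal K\cap(s+\mathcal J_1)$ are
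$$x^\flat=x_1+x_{1/2}+Q_{x_{1/2}}x_1^{-1},\qquad s^\flat=s_0+s_{1/2}+Q_{s_{1/2}}s_0^{-1}.$$
For $a\in\mathcal J_1$, $b\in\mathcal J_0$ and $z\in\mathcal J_{1/2}$, we have $\langle Q_za,b\rangle=\frac12\langle R_az,R_bz\rangle$. It follows that $\Omega_u(x,s)^2=2\langle x^\flat,s^\flat\rangle$. Automorphisms preserve least elements, which proves the first claim.

For the second, $\Omega_u(v,v)=\|(T+T^{-1})v_{1/2}\|$, where $T=(R_{v_0}R_{v_1}^{-1})^{1/2}$ is positive definite. □

Call an orthogonal projector $P$ *$u$-split* if it is the identity on $\mathcal J_0$ and zero on $\mathcal J_1$. Write $P^\perp=I-P$.

**Lemma 2.4** *Every orthogonal projector satisfies $\|Ph\circ P^\perp h\|\le\|h\|^2/(2\sqrt2)$. A $u$-split projector also satisfies $\|Ph\circ P^\perp h\|\le\frac12\|h\|\|h_{1/2}\|$.*

*Proof* The first bound is standard. Indeed, $4Ph\circ P^\perp h=h^2-(Ph-P^\perp h)^2$ is a difference of two elements of $\mathcal K$, each of norm at most $\|h\|^2$.

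For the second, write $Ph=h_0+m$ and $P^\perp h=h_1+n$, where $m+n=h_{1/2}$ and $m\perp n$. The product is the orthogonal sum of $\frac12(R_{h_0}n+R_{h_1}m)$ and $m\circ n$. Their norms are at most $\frac12\|h_0+h_1\|\|h_{1/2}\|$ and $\frac12\|h_{1/2}\|^2$. □

## 3 Preliminary discussions and algorithm

### 3.1 SO problem and scaling

Consider the pair of problems
$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad\max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\},$$
where $A$ is surjective. We suppress $y$ below.

**Assumption A** The optimal solutions $x^*$ and $s^*$ are unique, $x^*\circ s^*=0$, and $x^*+s^*\in\operatorname{int}\mathcal K$.

For an interior pair $(x,s)$ with parameter $\mu>0$, the NT scaling is an automorphism $G$ of $\mathcal K$ with
$$Gx=G^{-*}s=\sqrt\mu\,v .$$
The element $v^2$ has the spectrum of $Q_{x^{1/2}}s/\mu$, which is invariant under scaling [15]. Composing $G$ on the left with a Jordan automorphism does not change the algorithm. We write $\tilde P$ for the orthogonal projector onto $G\ker A$.

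### 3.2 Framework of the MTY-PC algorithm

The following is Algorithm 1 of [1], with scaled quantities divided by the square root of the parameter.

**Algorithm 1** Let $0<\gamma\le1/4$. Start from an interior pair $(x^0,s^0)$ with $\mu_0=\langle x^0,s^0\rangle/r$ and $\|v^2-e\|\le\gamma$.

- **Step 1** If $\mu_k\le\varepsilon\mu_0$, stop. Otherwise scale $(x,s,\mu)=(x^k,s^k,\mu_k)$.
- **Step 2** (Predictor) Solve
$$q+p=v,\qquad\sqrt\mu\,AG^{-1}q=Ax-b,\qquad\sqrt\mu\,G^*p\in s-c+\operatorname{range}A^*,$$
and set $f=2L_v^{-1}(q\circ p)$. With $\alpha=\sin\theta$, $t=1-\alpha$ and $g=1-\cos\theta$, define
$$x(\theta)=v-\alpha q-g\tilde Pf,\qquad s(\theta)=v-\alpha p-g\tilde P^\perp f.\tag{3}$$
Take the largest $\bar\theta\le\pi/2$ such that
$$\|x(\theta)\circ s(\theta)-te\|\le2\gamma t\qquad(0\le\theta\le\bar\theta).\tag{4}$$
Put $t_k=1-\sin\bar\theta$. The predicted pair is $\sqrt\mu\,(G^{-1}x(\bar\theta),G^*s(\bar\theta))$, with parameter $\mu_{k+1}=t_k\mu_k$.
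- **Step 3** (Corrector) Scale the predicted pair, obtaining $\bar v$ and the projector $\bar P$. With $h=\bar v^{-1}-\bar v$, the next iterate in this scaling is $(\bar v+\bar Ph,\ \bar v+\bar P^\perp h)$. Return to Step 1.

If $t_k=0$, the predicted pair is optimal and we stop. Otherwise equality holds in (4) at $\bar\theta$. Let $N(\varepsilon)$ denote the number of iterations.

**Remark 1** As in [1, Remark 1 and Lemmas 4.11, 4.13], every iterate and predicted pair with parameter $\mu>0$ is interior. Its residuals are $\mu/\mu_0$ times the initial ones.

**Remark 2** By (2) and (4), $\|\bar v^2-e\|\le2\gamma$. Thus $\lambda_{\min}(\bar v)\ge1/\sqrt2$ and $\|h\|\le2\sqrt2\gamma$. The corrected pair has Jordan product $e+\bar Ph\circ\bar P^\perp h$. Its scaled point $v_+$ therefore satisfies
$$\|v_+^2-e\|\le\|\bar Ph\circ\bar P^\perp h\|\le2\sqrt2\gamma^2\le\min\{\gamma,0.19\}.$$
Let $\delta_k=\|v-e\|$ at iterate $k$. It follows that
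$$\lambda_{\min}(v_+)\ge0.9,\qquad\delta_{k+1}\le\|\bar Ph\circ\bar P^\perp h\|/1.9\le0.1.\tag{5}$$

## 4 Complexity analysis

Assumption A holds throughout this section. The constants $C$ and those in $\mathcal O(\cdot)$ may depend on the problem, the starting point and $\gamma$. Let $u^*$ be the support idempotent of $x^*$.

### 4.1 Technical results

The first lemma uses a block rescaling that is familiar from local analyses of SDO [5, 6].

**Lemma 4.1** *At any iterate or predicted pair, with parameter $\mu$ and scaling $G$, put $u=(u^*)^G$. There is a $u$-split projector $P$ with $\tilde P=P+\mathcal O(\sqrt\mu)$. At an iterate, we also have $q=Pv+\mathcal O(\sqrt\mu)$.*

*Proof* Let $\mathcal L=\ker A$ and $\phi=\mu/\mu_0$. Put $\hat x=\phi x^0+(1-\phi)x^*$ and $\hat s=\phi s^0+(1-\phi)s^*$. By Remark 1, $x-\hat x\in\mathcal L$ and $s-\hat s\in\mathcal L^\perp$. Hence
$$\langle x,\hat s\rangle+\langle\hat x,s\rangle=\langle x,s\rangle+\langle\hat x,\hat s\rangle=\mathcal O(\mu).\tag{6}$$
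So $x$ and $s$ are bounded, and $\langle x,s^*\rangle+\langle x^*,s\rangle=\mathcal O(\mu)$. Relative to $u^*$, strict complementarity gives $x_0=\mathcal O(\mu)$ and $s_1=\mathcal O(\mu)$.

The automorphism $\Lambda=Q_{u^*+\mu^{-1/2}(e-u^*)}$ multiplies $\mathcal J_1,\mathcal J_{1/2},\mathcal J_0$ by $1,\mu^{-1/2},\mu^{-1}$. Put $H=\mu^{-1/2}G\Lambda^{-1}$. Then $H^{-1}v=\Lambda x$ and $H^*v=\mu^{-1}\Lambda^{-1}s$ lie in $\mathcal K$ and have bounded traces. Both maps preserve $\mathcal K$, and $v\succeq e/\sqrt2$. They are therefore bounded on the order interval $[-e,e]$, so $H$ and $H^{-1}$ are uniformly bounded.

Uniqueness gives $\mathcal L\cap\mathcal J_1(u^*)=0$ and $\mathcal L^\perp\cap\mathcal J_0(u^*)=0$. Consequently, $\mathcal L$ projects onto $\mathcal J_0(u^*)$, and $\mathcal L^\perp$ projects onto $\mathcal J_1(u^*)$.

For $z\in\mathcal J_0(u^*)$, choose $l\in\mathcal L$ with $l_0=z$ and $\|l\|\le C\|z\|$. Then $\mu\Lambda l=z+\mathcal O(\sqrt\mu\|z\|)$. Applying $H$ shows that $\tilde P^\perp=\mathcal O(\sqrt\mu)$ on $\mathcal J_0(u)$. The same argument with $\mathcal L^\perp$, $\Lambda^{-1}$ and $H^{-*}$ shows that $\tilde P=\mathcal O(\sqrt\mu)$ on $\mathcal J_1(u)$.

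Thus $\tilde P=0\oplus B\oplus I+\mathcal O(\sqrt\mu)$, where $B$ is self-adjoint on $\mathcal J_{1/2}(u)$ and $B^2-B=\mathcal O(\sqrt\mu)$. Rounding the eigenvalues of $B$ to $0$ or $1$ gives $P$.

Finally, $q\in\mu_0^{-1}H\mu\Lambda(x^0-x^*)+G\mathcal L$. The element $\mu\Lambda(x^0-x^*)$ is within $\mathcal O(\sqrt\mu)$ of a fixed element of $\mathcal J_0(u^*)$. Hence $\tilde P^\perp q=\mathcal O(\sqrt\mu)$, and dually $\tilde Pp=\mathcal O(\sqrt\mu)$. The identity $q-\tilde Pv=\tilde P^\perp q-\tilde Pp$ finishes the proof. □

In particular, $q$, $p$ and $f$ are bounded. Since $\|v^2-e\|\le\gamma$, test (4) holds on an interval independent of $k$. So $\mu_k$ decreases at least geometrically.

### 4.2 The predictor step

**Lemma 4.2** *Let $k\ge1$, $\delta=\delta_k$ and $\nu=\sqrt{\mu_k}$. Relative to the idempotent of Lemma 4.1, every $\theta\in[0,\pi/2]$ satisfies*
$$\|Z(x(\theta),s(\theta))\|\le2\sqrt t\,\delta+3\delta^2+C\nu .$$
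*Moreover, $t_k\le C(\delta^2+\nu)$.*

*Proof* Write $v-e=a+w$, where $w=v_{1/2}$, and put $m=Pw$ and $n=P^\perp w$. Since $Pe=e-u$,
$$2Pv\circ P^\perp v=w+2P(v-e)\circ P^\perp(v-e).$$
Hence $f=w+\ell+\mathcal O(\nu)$, where
$$\ell=L_v^{-1}\big[2P(v-e)\circ P^\perp(v-e)-(v-e)\circ w\big].$$
By Lemma 2.4 and (5), $\|\ell\|\le(1+1/\sqrt2)\delta^2/0.9\le1.9\delta^2$. Writing $x,s$ for $x(\theta),s(\theta)$, we obtain
$$\begin{aligned}x&=v_1+tv_0+n+(t-g)m-gP\ell+\mathcal O(\nu),\\ s&=v_0+tv_1+m+(t-g)n-gP^\perp\ell+\mathcal O(\nu).\end{aligned}\tag{7}$$
In particular, $x_{1/2}+s_{1/2}=(1+t-g)w-g\ell_{1/2}+\mathcal O(\nu)$. The special property of the ellipse is
$$1+t-g=t+\sqrt{t(2-t)}\le2\sqrt t.\tag{8}$$

By (7),
$$Z=x_{1/2}+s_{1/2}+R_{a_0}x_{1/2}+R_{a_1}s_{1/2}+\mathcal O(\nu).$$
Since $|t-g|\le1$, the sum of the two terms containing $R$ has norm at most
$$\|a\|(\sqrt2\|w\|+\|\ell\|)+C\nu\le(0.71+0.19)\delta^2+C\nu .$$
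Here we used $\|a\|\|w\|\le\delta^2/2$ and $\|a\|\le0.1$. Together with (8), this proves the first assertion.

Formula (7) also shows that the component of $x\circ s$ in $\mathcal J_1+\mathcal J_0$ is $te+\mathcal O(t\delta+\delta^2+\nu)$. Its component in $\mathcal J_{1/2}$ is $\frac12(1+t)(x_{1/2}+s_{1/2})+\mathcal O(\delta^2+\nu)$. If $t_k>0$, equality in (4) gives
$$2\gamma t_k\le C(\sqrt{t_k}\,\delta+\delta^2+\nu),$$
and the second assertion follows. □

### 4.3 Corrector step and iteration complexity

Put $\sigma=15\gamma/4$, so that $\sigma<1$.

**Lemma 4.3** *If $k\ge1$ and $t_k>0$, then $\delta_{k+1}\le\sigma\delta_k+C\mu_k^{1/4}$.*

*Proof* Keep the notation of Lemma 4.2, with $\theta=\bar\theta$. By enlarging $C$, we may assume that $\nu$ is small. Set $Y=\|Z\|/\sqrt t$. Lemma 2.2 and (4) give $\|Z\|\le4\gamma t\le t$, so $Y/\sqrt t\le1$. Multiplying the first bound of Lemma 4.2 by $Y/\sqrt t$ gives
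$$Y^2\le2\delta Y+3\delta^2+C\nu,\qquad\text{hence}\qquad Y\le3\delta+C\sqrt\nu .$$

By (5) and (7), the eigenvalues of $x_1$ and $s_0$ are at least $0.9-C\nu$. Let $\bar u$ be the idempotent of Lemma 4.1 at the predicted pair, and decompose $\bar v$ and $h$ relative to it. Lemma 2.3 gives
$$2\|\bar v_{1/2}\|\le\Omega_{\bar u}(\bar v,\bar v)=\frac{\Omega_u(x,s)}{\sqrt t}\le\frac{10}3\delta+C\sqrt\nu .$$
By Lemma 2.1, $\|h_{1/2}\|\le5\delta+C\sqrt\nu$. Lemmas 2.4 and 4.1, with $\|h\|\le2\sqrt2\gamma$, now yield
$$\|\bar Ph\circ\bar P^\perp h\|\le5\sqrt2\,\gamma\delta+C\sqrt\nu .$$
The claim follows from (5), because $5\sqrt2/1.9<15/4$. □

**Theorem 4.4** *Under Assumption A, Algorithm 1 satisfies $\mu_{k+1}/\mu_k\le C\sigma^{2k}$ and*
$$N(\varepsilon)\le\sqrt{\frac{\log\varepsilon^{-1}}{\log(4/(15\gamma))}}+C\qquad(0<\varepsilon<1),$$
*where $C$ depends only on the problem, the starting point and $\gamma$.*

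*Proof* We may assume that $t_k>0$ for all $k$. Since $\mu_k\to0$, Lemma 4.3 gives $\delta_k\to0$, and Lemma 4.2 gives $t_k\to0$. Therefore $\mu_k^{1/4}\le C(\sigma/2)^k$.

Applying the two lemmas again gives $\delta_k\le C\sigma^k$ and $t_k\le C\sigma^{2k}$. Multiplying these bounds, we obtain $\log(\mu_0/\mu_k)\ge k^2\log\sigma^{-1}-Ck$, which implies the result. □

## 5 The lower bound on the iteration complexity

### 5.1 The example and technical results

Let $\mathcal J$ consist of triples of real symmetric $2\times2$ matrices. Write $x=[x_{11},x_{12},x_{22}]$, where each entry is a vector in $\mathbb R^3$. Operations on these vectors are componentwise, and $|\cdot|$ is their Euclidean norm. Put $\mathbf 1=(1,1,1)$ and $\iota=(1,0,0)$.

For small $\eta>0$, let $\beta=1-\eta^3-\eta^4$ and $\beta'=1-\eta^3$. Our example is
$$\min\ \beta'\mathbf 1^Tx_{22}-2\eta^2\iota^Tx_{12}\quad\text{s.t.}\quad x_{11}=\beta\mathbf 1,\quad x_{12}-\eta^2\iota\in\mathbb R\mathbf 1,\quad x\in\mathcal K.\tag{$P_\eta$}$$
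It has rank six and five equality constraints. The dual constraints are $s_{22}=\beta'\mathbf 1$ and $s_{12}+\eta^2\iota\perp\mathbf 1$. Both problems are strictly feasible.

At an optimum, $x_{22}=x_{12}^2/\beta$. This leaves a strictly convex quadratic in one variable, whose minimizer is
$$x^*_{12}=\eta^2\iota+\tfrac13\eta^2(\beta/\beta'-1)\mathbf 1 .$$
The only dual feasible point complementary to $x^*$ is
$$s^*=\beta'\big[(x_{12}^*)^2/\beta^2,\ -x_{12}^*/\beta,\ \mathbf 1\big].$$
All blocks of $x^*$ and $s^*$ have rank one, so Assumption A holds.

The spectral norms of $x^*$, $s^*$ and the minimum-norm solutions of the primal and dual equations are $1-\eta^3+\mathcal O(\eta^4)<1$. Thus $x^0=s^0=e$ is the starting point prescribed in [1, Remark 2], with $\rho^0=\Psi=1$. We use this point, so $\mu_0=1$.

Until Theorem 5.5, the constants in $\mathcal O(\cdot)$ and $\asymp$ depend only on $\gamma$.

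On each block, the scaling is a congruence $X\mapsto FXF^T$. After multiplication by an orthogonal matrix, we may take
$$F=\begin{pmatrix}F_1&0\\F_2l&F_2\end{pmatrix},\qquad F_1,F_2>0 .$$
Comparing entries gives
$$(F_1F_2)^2=\frac{v_{11}s_{22}}{v_{22}x_{11}},\qquad F_1F_2(x_{12}+lx_{11})=\sqrt\mu\,v_{12}.$$
By Remark 1, $x_{11}$ and $s_{22}$ are scalar multiples of $\mathbf 1$, with factors $1+\mathcal O(\eta^3)$. By (6), $x_{12}$ is bounded uniformly in $\eta$, and hence so is $l$. Moreover,
$$\tilde Ph=[0,\ \Pi h_{12},\ h_{22}],$$
where $\Pi$ is the orthogonal projector onto the span of $\sqrt{v_{11}/v_{22}}$.

At an iterate, define
$$w=v_{12},\qquad a=|v_{11}-\mathbf 1|+|v_{22}-\mathbf 1|,\qquad\varrho=\eta^{3/2}\sqrt\mu,\qquad\lambda=|w|+\varrho .$$
The diagonal residuals are $\mu(1-\beta)\mathbf 1$ and $\mu(1-\beta')\mathbf 1$, and the off-diagonal ones are $\mathcal O(\mu\eta^2)$. Scaling them gives
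$$q=[\xi,\ m,\ v_{22}-\xi'],\qquad p=[v_{11}-\xi,\ n,\ \xi'],$$
where, with $\zeta=\Pi p_{12}-\Pi^\perp q_{12}$,
$$m=\Pi w-\zeta,\quad n=\Pi^\perp w+\zeta,\quad\zeta=\mathcal O(\sqrt\eta\,\varrho),\quad\xi,\xi'=\varrho^2(\mathbf 1+\mathcal O(\eta+a)).\tag{9}$$

To pass between scalings, we use three vectors that are invariant under these triangular congruences:
$$z=\frac{s_{22}x_{12}+x_{11}s_{12}}{\sqrt{\mu x_{11}s_{22}}},\qquad U=\frac{x_{11}\det s}{\mu s_{22}},\qquad V=\frac{s_{22}\det x}{\mu x_{11}}.$$
Determinants are taken blockwise. In terms of the scaled point, with $T=\sqrt{v_{22}/v_{11}}$,
$$z=(T+T^{-1})v_{12},\qquad T=(V/U)^{1/4},\qquad\det v=\sqrt{UV}.\tag{10}$$
Below, $z,U,V$ refer to the predicted pair, and the subscript $+$ refers to the next iterate. By Remark 2, the entries of $U$ and $V$ lie in a fixed compact subset of $(0,\infty)$.

**Lemma 5.1** *The corrector gives*
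$$a_+=\mathcal O(|z|^2),\qquad w_+=\frac{U-\mathbf 1}{4U}\,z+\mathcal O\big((|U-V|+|z|^2)|z|\big).$$

*Proof* We have $h_{12}=-(1+1/\det\bar v)\bar v_{12}$. The corrected pair is
$$\big[\bar v_{11},\ \bar v_{12}+\Pi h_{12},\ \bar v_{11}/\det\bar v\big],\qquad\big[\bar v_{22}/\det\bar v,\ \bar v_{12}+\Pi^\perp h_{12},\ \bar v_{22}\big],$$
with $\Pi$ taken at the predicted pair. Its invariants satisfy $U_+,V_+=\mathbf 1+\mathcal O(|z|^2)$. Since $T=\mathbf 1+\mathcal O(|U-V|)$,
$$z_+=\Big(1-\frac1{\det\bar v}\Big)\bar v_{12}+\mathcal O(|U-V||z|)=\frac{U-\mathbf 1}{2U}\,z+\mathcal O(|U-V||z|).$$
Now apply (10) to the new iterate. □

We next expand the predictor. The equation $v\circ f=2q\circ p$ reads
$$\begin{aligned}v_{11}f_{11}+wf_{12}&=2\xi(v_{11}-\xi)+2mn,\\ v_{22}f_{22}+wf_{12}&=2\xi'(v_{22}-\xi')+2mn,\\ \tfrac12(v_{11}+v_{22})f_{12}+\tfrac12w(f_{11}+f_{22})&=m(v_{11}-\xi+\xi')+n(v_{22}+\xi-\xi').\end{aligned}\tag{11}$$
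Since $L_v^{-1}$ is bounded, $f=\mathcal O(\lambda)$. The first two equations then give $f_{11},f_{22}=\mathcal O(\lambda^2)$. Substituting back,
$$f_{12}=w+\mathcal O(a\lambda+\lambda^3),\qquad f_{11}=2\xi+2mn-w^2+\mathcal O(a\lambda^2+\lambda^4),\tag{12}$$
and likewise for $f_{22}$ with $\xi'$. The arc (3) is
$$\begin{aligned}x&=[v_{11}-\alpha\xi,\ \ w-\alpha m-g\Pi f_{12},\ \ tv_{22}+\alpha\xi'-gf_{22}],\\ s&=[tv_{11}+\alpha\xi-gf_{11},\ \ w-\alpha n-g\Pi^\perp f_{12},\ \ v_{22}-\alpha\xi'].\end{aligned}\tag{13}$$
The invariants of the predicted pair can be computed from (13) with parameter $t$. For any $\alpha,g\in[0,1]$, we obtain
$$\begin{gathered}\sqrt t\,z=(1+t-g)w+\mathcal O(a\lambda+\lambda^3),\\(x\circ s)_{12}=\tfrac12(1+t)(1+t-g)w+\mathcal O(a\lambda+\lambda^3),\\(x\circ s)_{11},\ (x\circ s)_{22},\ tU,\ tV=t\mathbf 1+\mathcal O(ta+\lambda^2).\end{gathered}\tag{14}$$

**Lemma 5.2** *Put $\Delta=2(\Pi w)(\Pi^\perp w)+\zeta^2-\xi$, and define $\Delta'$ in the same way with $\xi'$. Suppose that $\lambda\le\chi$, $a\le\chi\lambda$ and $|\Delta|\ge\lambda^2/10$, where $\chi$ is sufficiently small. Then the accepted value $t=t_k$ satisfies $t\asymp\lambda^2$, and*
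$$U=\mathbf 1+\frac\Delta t+\mathcal O(\chi),\qquad V=\mathbf 1+\frac{\Delta'}t+\mathcal O(\chi),\qquad z=\sqrt2\,w+\mathcal O(\chi\lambda),$$
$$\frac{|\Delta|^2+|\Delta'|^2}{t^2}+\frac{|w|^2}t=4\gamma^2+\mathcal O(\chi).\tag{15}$$

*Proof* By (8) and (14), $\|x\circ s-te\|=\mathcal O(\sqrt t\,\lambda+\lambda^2+\chi^2t)$. So there is a constant $C_1$ such that the inequality in (4) is strict whenever $t\ge C_1\lambda^2$.

In the remaining range $t\le C_1\lambda^2$, we have
$$\alpha=1-\mathcal O(\lambda^2),\qquad g=1-\mathcal O(\lambda),\qquad1+t-g=\sqrt{2t}\,(1+\mathcal O(\lambda)).$$
By (12) and (13), both $x_{12}$ and $-s_{12}$ equal $\Pi^\perp w-\Pi w+\zeta+\mathcal O(\chi\lambda)$. Up to $\mathcal O(\chi\lambda^2)$, both $(x\circ s)_{11}$ and $tU$ therefore equal
$$t\mathbf 1-\xi-2mn+w^2-(\Pi^\perp w-\Pi w+\zeta)^2=t\mathbf 1+\Delta,$$
where we substituted (9). The same holds for $(x\circ s)_{22}$ and $tV$, with $\Delta'$.

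Also, $(x\circ s)_{12}=\sqrt{t/2}\,w+\mathcal O(\chi\lambda^2)$. Hence
$$\|x\circ s-te\|=\big(|\Delta|^2+|\Delta'|^2+t|w|^2\big)^{1/2}+\mathcal O(\chi\lambda^2).$$
Since $|\Delta|\ge\lambda^2/10$, test (4) forces $t_k\asymp\lambda^2$. Equality in (4) gives (15). The formulas for $U$ and $V$ follow on dividing by $t$, and that for $z$ follows from (14). □

### 5.2 An invariant region

Define
$$d_*=\frac{\sqrt{81+768\gamma^2}-9}{24},\qquad\kappa=\frac{d_*}{2\sqrt2\,(1+d_*)}.\tag{16}$$
Thus $3d_*^2+\frac94d_*=4\gamma^2$. For $0<\gamma\le1/4$, we have $\gamma^2/2\le\kappa\le\gamma^2$.

The problem and the starting point are symmetric in the last two blocks. Whenever the first entry $\omega$ of $w$ is nonzero, we may therefore write $w=\omega(1,\psi,\psi)$.

**Lemma 5.3** *There is $\chi_*>0$, depending only on $\gamma$, such that the conditions*
$$\omega\ne0,\qquad|\psi|\le\tfrac14,\qquad\chi:=\sqrt{|\omega|}+\frac{a+\varrho}{|\omega|}\le\chi_*\tag{17}$$
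*are preserved by an iteration. Under these conditions,*
$$t_k\asymp\omega^2,\qquad\frac{\omega_+}\omega=\kappa+\mathcal O(|\psi|+\chi),\qquad|\psi_+|\le\tfrac45|\psi|+\mathcal O(\chi),\qquad\chi_+\le\tfrac34\chi .$$

*Proof* For small $\chi_*$, we have $\lambda\le\chi$, $a\le\chi\lambda$ and $|\omega|\le\lambda\le1.1|\omega|$. The projector $\Pi$ is within $\mathcal O(a)$ of the projector onto $\mathbb R\mathbf 1$. By (9),
$$\Delta,\Delta'=\Delta_*\big(1,-\tfrac12,-\tfrac12\big)+\mathcal O(\chi\omega^2),\qquad\Delta_*=\tfrac49(1+2\psi)(1-\psi)\omega^2\ge\tfrac5{18}\omega^2 .$$
So Lemma 5.2 applies, and $t_k\asymp\omega^2$. With $d=\Delta_*/t_k$, equation (15) becomes
$$3d^2+\frac{9(1+2\psi^2)}{4(1+2\psi)(1-\psi)}\,d=4\gamma^2+\mathcal O(\chi).$$
It follows that $d$ is bounded away from zero, $d\le0.3$, and $d=d_*+\mathcal O(|\psi|+\chi)$.

Lemmas 5.1 and 5.2 now give
$$\frac{\omega_+}\omega=\frac d{2\sqrt2\,(1+d)}+\mathcal O(\chi),\qquad\psi_+=-\frac{1+d}{2-d}\,\psi+\mathcal O(\chi).$$
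These imply the stated estimates for $\omega_+$ and $\psi_+$. They also give $|\psi_+|\le1/4$, $|\omega_+|\asymp|\omega|$ and $|\omega_+|\le|\omega|/4$.

Finally, $a_+=\mathcal O(\omega^2)$ and $\varrho_+=\sqrt{t_k}\,\varrho=\mathcal O(\omega^2)$. Hence
$$\chi_+\le\tfrac12\sqrt{|\omega|}+\mathcal O(|\omega|)\le\tfrac34\chi .\qquad\square$$

**Lemma 5.4** *For all sufficiently small $\eta$, the iterate $k=2$ satisfies (17).*

*Proof* All limits are taken as $\eta\to0$.

At $k=0$, we have $v=e$ and
$$\xi=(\eta^3+\eta^4)\mathbf 1,\qquad\xi'=\eta^3\mathbf 1,\qquad n=-m=\zeta=\eta^2\iota,\qquad\lambda=\eta^{3/2}.$$
Thus $\Delta,\Delta'=-\lambda^2(\mathbf 1+o(1))$. Lemma 5.2 with $\chi=\lambda$ gives $t_0\asymp\eta^3$ and
$$U,V\longrightarrow(1-2\gamma/\sqrt6)\,\mathbf 1.\tag{18}$$
At this step we compute $z$ directly. By (11), $f_{12}=2\eta^6\iota$. Then (13) gives
$$s_{22}x_{12}+x_{11}s_{12}=(\alpha^2-2g)\eta^6\iota+\mathcal O(\eta^9)=-\eta^6(\iota+o(1)),$$
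so $z=-\eta^6t_0^{-1/2}(\iota+o(1))$. By Lemma 5.1 and (18), the iterate $k=1$ has
$$|\omega|\asymp\eta^{9/2},\qquad\psi=o(1),\qquad a=\mathcal O(\eta^9),\tag{19}$$
and $\varrho\asymp\eta^3$.

At $k=1$, we thus have $\lambda\asymp\eta^3$, and (9) again gives $\Delta,\Delta'=-\lambda^2(\mathbf 1+o(1))$. Lemma 5.2 with $\chi=\lambda$ yields $t_1\asymp\eta^6$, the limit (18), and $z=\sqrt2\,w+\mathcal O(\eta^6)$.

By Lemma 5.1, (19) also holds at $k=2$, now with $\varrho\asymp\eta^6$. The quantity $\chi$ in (17) is therefore $\mathcal O(\eta^{3/2})$. □

### 5.3 Iteration complexity of the example

**Theorem 5.5** *Let $0<\gamma\le1/4$, and fix $\eta>0$ sufficiently small in terms of $\gamma$. On $(P_\eta)$, started from $x^0=s^0=e$, Algorithm 1 satisfies*
$$\frac{\mu_{k+1}}{\mu_k}\asymp\kappa^{2k},\qquad N(\varepsilon)=\sqrt{\frac{\log\varepsilon^{-1}}{\log\kappa^{-1}}}+\mathcal O(1),$$
*with $\kappa$ given by (16) and implied constants depending on $\gamma$ and $\eta$. In particular, $\mu_{k+1}/\mu_k^{1+\tau}\to\infty$ for every $\tau>0$.*

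*Proof* By Lemmas 5.3 and 5.4, conditions (17) hold for all $k\ge2$, and $\chi_k$ and $\psi_k$ tend to zero geometrically. The errors in $\omega_{k+1}/\omega_k=\kappa+\mathcal O(|\psi_k|+\chi_k)$ are therefore summable. Since no $\omega_k$ with $k\ge2$ vanishes, $|\omega_k|\asymp\kappa^k$ and $t_k\asymp\kappa^{2k}$. Consequently,
$$\log\mu_k^{-1}=k^2\log\kappa^{-1}+\mathcal O(k),$$
and the remaining assertions follow. □

On $0<\gamma\le1/4$, both $\log\kappa^{-1}$ and $\log(4/(15\gamma))$ are within absolute factors of $\log\gamma^{-1}$. The leading terms in Theorems 4.4 and 5.5 thus agree up to an absolute factor.

The last result isolates the effect of the ellipse.

**Theorem 5.6** *In (3), replace $g=1-\cos\theta$ by $g=0$ (the tangent) or by $g=\alpha^2/2$ (the Taylor parabola), and leave the rest of Algorithm 1 unchanged. If $\eta$ is sufficiently small in terms of $\gamma$, then on $(P_\eta)$, started from $x^0=s^0=e$,*
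$$t_k\le\eta^{(5/4)^k},\qquad N(\varepsilon)=\mathcal O(\log\log\varepsilon^{-1})\quad(\varepsilon\to0).$$

*Proof* Remarks 1 and 2, Lemma 5.1 and (14) do not depend on the choice of $g$. The constants below depend only on $\gamma$. Put $E_k=\eta^{(5/4)^k}$. We show by induction that
$$t_j\le E_j\ \ (j<k),\qquad\lambda_k\le E_k^{1.01},\qquad a_k\le E_k^{0.78}.$$
This holds for $k=0$, since $\lambda_0=\eta^{3/2}$ and $a_0=0$.

Assume it holds for $k$. By (14), $\|x\circ s-te\|=\mathcal O(\lambda+ta)$ along the arc. Hence $t=t_k=\mathcal O(\lambda)$, and $t\le E_k$ for small $\eta$. If $t=0$, the algorithm stops, so suppose that $t>0$.

Now $1+t-g\ge1/2$. The second line of (14) and test (4) give $|w|=\mathcal O(t+(a+\lambda^2)\lambda)$, so $\lambda=\mathcal O(t+\varrho)$. Lemma 2.2 gives $|z|=\mathcal O(\sqrt t)$. By the last line of (14) and the boundedness of $U$ and $V$,
$$|U-\mathbf 1|+|V-\mathbf 1|=\mathcal O\big(\min\{1,a+\lambda^2/t\}\big)=\mathcal O\big(a+t+\varrho/\sqrt t\big).$$
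Lemma 5.1 therefore yields
$$a_+=\mathcal O(t),\qquad\lambda_+=\mathcal O\big((a+t)\sqrt t+\varrho\big).$$
The induction hypothesis also gives
$$\varrho=\eta^{3/2}(t_0\cdots t_{k-1})^{1/2}\le\eta^{2(5/4)^k-1/2}\le E_k^{3/2}.$$
Thus $a_+=\mathcal O(E_k)$ and $\lambda_+=\mathcal O(E_k^{1.28})$. Since $\frac54\cdot0.78<1$ and $\frac54\cdot1.01<1.28$, the induction closes for small $\eta$. Finally, $\mu_{k+1}\le t_k\le E_k$ gives the iteration bound. □

## 6 Conclusion

Among SO problems with a unique, strictly complementary solution, the worst asymptotic iteration count of the algorithm of [1] has order $\sqrt{\log\varepsilon^{-1}/\log\gamma^{-1}}$ as $\varepsilon\to0$. This order is attained already at rank six, on a problem where the tangent and the Taylor parabola need only $\mathcal O(\log\log\varepsilon^{-1})$ iterations. Both bounds concern the largest step allowed by (4). We have not determined the rate for shorter steps along the ellipse, or for problems whose solutions are not unique.
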